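# Primal-dual interior-point algorithm for semidefinite optimization with the cotangent kernel function: iteration bounds in terms of the complementarity defect

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Kheirfam's interior-point algorithm for semidefinite optimization, with a default step size computed from spectral norms. For a strictly feasible starting point close to the central path, we prove that the order $n$ of the matrices can be replaced, outside the logarithm, by a number $d_\epsilon\in[0,n]$. This number is given explicitly by the accuracy $\epsilon$, the starting point and an optimal pair. As $\epsilon\to0$ it tends to the complementarity defect $d=n-\operatorname{rank}X^*-\operatorname{rank}S^*$. For every $\epsilon\le1$, a large-update method needs $O((1+d_\epsilon)^{3/4}\log\frac n\epsilon)$ iterations, and a restarted method with smaller updates needs $O(\sqrt{1+d_\epsilon}\,\log\frac n\epsilon)$. Neither method uses the value of $d_\epsilon$, and no strict complementarity or nondegeneracy is assumed. The second bound improves on $O(\sqrt n\log\frac n\epsilon)$ whenever $d_\epsilon=o(n)$. For our step size, the exponent $\frac34$ is sharp.

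**Keywords** Kernel function · Interior-point algorithm · Semidefinite optimization · Complementarity defect · Polynomial complexity

**AMS Subject Classifications** 90C22 · 90C51

## 1 Introduction

We consider the semidefinite optimization (SDO) problem

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}\tag{P}$$

together with its dual

$$\max\Big\{b^Ty:\ \sum_{i=1}^my_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

The matrices are real symmetric of order $n\ge4$, the $A_i$ are linearly independent, and $C\bullet X=Tr(CX)$. We write $E$ for the identity, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Linear optimization (LO) is the case of diagonal data.

Both problems are assumed strictly feasible. Optimal pairs $(X^*,S^*)$ then exist and satisfy $X^*S^*=0$. For each $\mu>0$ exactly one feasible pair $(X(\mu),S(\mu))$ has product $\mu E$, and these pairs form the central path. Any two feasible pairs satisfy $(X-X')\bullet(S-S')=0$, that is,

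$$X\bullet S'+X'\bullet S=X\bullet S+X'\bullet S'.\tag{1}$$

We use the scaling of Nesterov and Todd [11]. Given $X,S\succ0$, let $D\succ0$ be determined by $D^2SD^2=X$, and put

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$

The matrix $V^2$ is similar to $XS/\mu$.

### 1.1 The kernel function and the algorithm

Kheirfam [6] introduced the kernel function

$$\psi(t)=\frac{t^2-1}2+\frac4\pi\cot h(t),\qquad h(t)=\frac{\pi t}{1+t},\qquad t>0.$$

Scalar functions act on symmetric matrices through their eigenvalues. The proximity function is $\Psi(V)=Tr\,\psi(V)$, and the search direction is the unique solution of

$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad\sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad D_X+D_S=-\psi'(V).\tag{2}$$

The first two conditions give $D_X\bullet D_S=0$.

The default step size in [6] is a constant multiple of $\|D_X+D_S\|^{-3/2}$. We keep the exponent and change the norm:

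$$\alpha=\frac c{(1+\gamma)^{3/2}},\qquad\gamma=\max\{\|D_X\|_2,\|D_S\|_2\}.\tag{3}$$

Here $c$ is a small absolute constant, fixed in Theorem 11.

Let $(X^0,y^0,S^0)$ be a strictly feasible starting point, and let $V^0$ be its scaled matrix for $\mu=1$. Throughout the paper we assume

$$X^0\bullet S^0=n,\qquad\Psi(V^0)\le1,\qquad0<\epsilon\le1,\qquad\frac1{\sqrt n}\le\theta\le\frac12,\qquad\tau=n\theta^2.\tag{4}$$

The range of $\theta$ runs from a small-update method with $\tau=1$ to a large-update method with $\tau=n/4$.

**Algorithm 1**

```
Input: ε, θ, τ and (X⁰, y⁰, S⁰) as in (4)
(X, y, S) := (X⁰, y⁰, S⁰);  μ := 1
while nμ ≥ ε do                              (outer iteration)
    μ := (1 − θ)μ
    while Ψ(V) > τ do                        (inner iteration)
        compute (ΔX, Δy, ΔS) from (2) and α from (3)
        (X, y, S) := (X, y, S) + α(ΔX, Δy, ΔS)
    end
end
```

We denote the total number of inner iterations by $N$, and we put $L=\log\frac n\epsilon$.

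### 1.2 The complementarity defect

The large-update estimate displayed in [6, Sect. 4.2] is a multiple of $\tau^{3/4}L$, so $n$ appears in it only under the logarithm. The dimension is merely hidden, because the derivation applies [6, Lemma 10(b)] to $\tau/n$ and thus needs $\tau\ge n$. Still, the formula raises a question. On which problems can the dimension really be removed from the coefficient of $L$, and what takes its place on the others?

The *complementarity defect* $d$ is the least value of $n-\operatorname{rank}X^*-\operatorname{rank}S^*$ over all optimal pairs. Fix a pair that attains it. Strict complementarity means $d=0$, and it always holds in LO [13].

Let $\xi_1,\dots,\xi_n$ consist of the nonzero eigenvalues of $X^*S^0$, the nonzero eigenvalues of $X^0S^*$, and $d$ zeros. If $X^0=S^0=E$, these are the eigenvalues of $X^*+S^*$. They are nonnegative, and their sum is $n$ by (1). Define

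$$d_\epsilon=\sum_{i=1}^n\frac{\log\big((1-s)\xi_i+s\big)}{\log s},\qquad s=\Big(\frac\epsilon n\Big)^2.\tag{5}$$

Each term is at most one, and the sum is nonnegative by concavity of the logarithm. Moreover, $(1-s)\xi_i+s\ge\min\{\xi_i,1\}$. Hence

$$0\le d_\epsilon\le n,\qquad\lim_{\epsilon\to0}d_\epsilon=d,\qquad d_\epsilon\le d+\frac\kappa{2L},\quad\text{where }\kappa=\sum_{0<\xi_i<1}\log\frac1{\xi_i}.\tag{6}$$

Our main result is that, under (4),

$$N=O\Big(\frac L\theta\,(1+\theta^2d_\epsilon)^{3/4}\Big)$$

with an absolute implied constant. Figure 1 compares its consequences with earlier bounds.

| Method | Iteration bound | Ref. |
|---|---|---|
| Cotangent kernel, large-update | $O(n^{3/4}L)$ | [6] |
| Suitable self-regular kernel, large-update | $O(\sqrt n\,(\log n)L)$ | [12] |
| Small-update | $O(\sqrt n\,L)$ | [6, 12] |
| Algorithm 1 with $\theta=\frac12$ | $O((1+d_\epsilon)^{3/4}L)$ | Corollary 14 |
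| Algorithm 1 with restarts | $O(\sqrt{1+d_\epsilon}\,L)$ | Corollary 15 |

**Fig. 1** Bounds in terms of the dimension and in terms of the defect

The analysis of interior-point methods through kernel functions was developed by Peng et al. [12] and Bai et al. [1]. A trigonometric barrier term was introduced by El Ghami et al. [3]. Wei and Wolkowicz [17], who call $d$ the complementarity nullity, observed experimentally that it correlates with iteration counts. Freund et al. [4] made a related computational study. We know of no earlier global iteration bound that expresses this dependence.

Superlinear convergence is known under strict complementarity [7]. Mohammad-Nezhad et al. [8] obtain it with predictors whose order is at least a ramification index of the path. Local behavior on degenerate linear complementarity problems is studied in [9]. These results take effect once $\mu$ is small enough, whereas ours hold for every $\epsilon\le1$. Other refinements of the $\sqrt n$ bound use curvature integrals along the path [5, 15] or a different barrier [14].

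The closest idea is due to Nesterov and Nemirovski [10]. They bound the length of a primal central path by the geometric mean of the increase of the barrier and the change in $\log\mu$. For (P), this estimate has an asymptotic coefficient of at least $\sqrt{\operatorname{rank}S^*}$, and for (D) of at least $\sqrt{\operatorname{rank}X^*}$. Both can have order $\sqrt n$ when $d=0$. We remove the ranks by using the primal determinant on one subspace and the dual determinant on its orthogonal complement. The resulting function is a primal-dual matrix analogue of Tsuchiya's local potential function [16]. We estimate its change directly at the iterates, which may lie far from the central path.

Section 2 collects properties of $\psi$ and $\Psi$. Section 3 analyzes one inner iteration. Section 4 derives the iteration bounds and proves sharpness, and Section 5 contains concluding remarks.

## 2 Properties of the proximity function

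### 2.1 Some technical results

We write

$$\psi'(t)=t-k(t),\qquad k(t)=\frac4{(1+t)^2\sin^2h(t)},\qquad k(1)=1.$$

Several of the following facts appear in [6]. Euler's expansions give short proofs of all of them.

**Lemma 1**

(a) *The function $k$ is decreasing and convex, $t^2k(t)$ is increasing, and $k(t)\ge4/(\pi t)^2$.*

(b) *The function $tk(t)$ decreases on $(0,1]$ and increases on $[1,\infty)$. In particular, $tk(t)\ge1$ and $k'(1)=-1$.*

*Proof* The partial fraction expansion of $1/\sin^2$ gives

$$k(t)=\frac4{\pi^2}\sum_{j=0}^\infty\left(\frac1{((j+1)t+j)^2}+\frac1{(jt+j+1)^2}\right),$$

and (a) follows term by term. With $z=(1-t)/(1+t)$, the product formula for the cosine gives

$$tk(t)=\frac{1-z^2}{\cos^2(\pi z/2)}=\frac1{1-z^2}\prod_{j=1}^\infty\Big(1-\frac{z^2}{(2j+1)^2}\Big)^{-2}.$$

This increases with $|z|$, which proves (b). □

**Lemma 2**

(a) *For $t>0$ we have $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$, $\ |t-1|\le|\psi'(t)|$ and $|t-t^{-1}|\le2|\psi'(t)|$.*

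(b) *The function $\psi''$ is decreasing, and $\psi''(t)\le3t^{-3}$ for $t\le1$. For $t\ge1$ we have $\psi'(t)\le2(t-1)$ and $\psi(t)\le(t-1)^2$.*

(c) *The function $x\mapsto\psi(e^x)$ is convex.*

(d) *For $v\ge1$ and $w>0$ there is $q\in[\frac1{3v^3},3]$ such that $\psi'(vw)-w\psi'(v)=qv\,\psi'(w)$.*

*Proof* We have $\psi(1)=\psi'(1)=0$ and $\psi''=1-k'\ge1$. This gives all of (a) except the last inequality. That one follows from $k(t)\ge1/t$ when $t\le1$, and from $t-t^{-1}\le2(t-1)$ when $t\ge1$.

Lemma 1 shows that $\psi''$ decreases, that $\psi''(1)=2$, and that $0\le-tk'(t)\le2k(t)$. It also gives $k(t)\le t^{-2}$ for $t\le1$. This proves (b).

The function $t\psi'(t)=t^2-tk(t)$ increases on $(0,1]$ by Lemma 1(b). On $[1,\infty)$ it is a product of nonnegative increasing functions. This proves (c).

For (d), let $u(t)=\psi'(t)/t$. Then $k(t)/t^2\le u'(t)\le3k(t)/t^2$. Since $v^{-2}k(t)\le k(vt)\le k(t)$, we get

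$$\frac{u'(t)}{3v^3}\le vu'(vt)\le3u'(t).$$

Integration from $1$ to $w$ gives $u(vw)-u(v)=qu(w)$ with $q$ in the stated interval. Multiplying by $vw$ completes the proof. □

### 2.2 Matrix inequalities and the barrier update

The first part of the next lemma is the exponential convexity inequality of [12].

**Lemma 3** *Let $M,M'\succeq lE$, where $0<l\le1$, and put $H=M'-M$. If $G\succ0$ and $G^2$ is similar to $MM'$, then*

$$\Psi(G)\le\tfrac12\big(\Psi(M)+\Psi(M')\big).\tag{7}$$

*Furthermore,*

$$\Psi(M')\le\Psi(M)+\psi'(M)\bullet H+\tfrac32l^{-3}\|H\|^2,\tag{8}$$

$$\log\det M'\ge\log\det M+M^{-1}\bullet H-\tfrac12l^{-2}\|H\|^2.\tag{9}$$

*Proof* With eigenvalues in decreasing order, the vector $\log\lambda(MM')$ is majorized by $\log\lambda(M)+\log\lambda(M')$ [2, Ch. III]. Together with Lemma 2(c), this gives (7).

For smooth $\varphi$, the second derivative of $Tr\,\varphi(M+xH)$ is $\sum_{i,j}\varphi'[\lambda_i,\lambda_j]H_{ij}^2$, computed in an eigenbasis of $M+xH$ [2, Ch. V]. For $0\le x\le1$, each divided difference $\varphi'[\lambda_i,\lambda_j]$ is a value of $\varphi''$ on $[l,\infty)$. Taylor's theorem now gives (8) and (9). □

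**Lemma 4** *If $\Psi(V)\le\tau$, then $\Psi(V/\sqrt{1-\theta})\le10\tau$.*

*Proof* Put $\beta=(1-\theta)^{-1/2}$, so that $\beta^2\le2$ and $\beta-1\le\theta$. If $\beta t\le1$, then $\psi(\beta t)\le\psi(t)$. Otherwise Lemma 2 gives

$$\psi(\beta t)\le\big(\beta(t-1)+\beta-1\big)^2\le4(t-1)^2+2\theta^2\le8\psi(t)+2\theta^2.$$

We sum over the eigenvalues of $V$ and use $n\theta^2=\tau$. □

## 3 Analysis of the algorithm

In this section $0<c\le1/288$. The constants implied by $O(\cdot)$ are absolute, and in particular independent of $c$. A subscript $+$ marks a value after an inner iteration.

### 3.1 The step size and the decrease of $\Psi(V)$

Put $\ell=\min\{1,\lambda_{\min}(V)\}$.

**Lemma 5** *The step size (3) satisfies $\alpha\le c$ and $\alpha\le12c\ell^3$. Moreover,*

$$V+\alpha D_X\succeq\tfrac\ell2E,\qquad V+\alpha D_S\succeq\tfrac\ell2E,\qquad\Psi(V_+)\le\big(1-\tfrac\alpha2\big)\Psi(V).$$

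*Proof* By (2), $\|\psi'(V)\|_2\le2\gamma$, and hence $k(\ell)\le1+2\gamma$. Lemma 1(a) gives $\ell^{-2}\le5(1+\gamma)$. Therefore $\alpha\le5^{3/2}c\ell^3\le12c\ell^3$ and $\alpha\gamma\le\sqrt5\,c\ell\le\ell/2$. In particular, the new iterate is strictly feasible.

The matrix $V_+^2$ is similar to $(V+\alpha D_X)(V+\alpha D_S)$, and $\|D_X\|^2+\|D_S\|^2=\|\psi'(V)\|^2$. By (7) and (8),

$$\Psi(V_+)\le\Psi(V)-\Big(\frac\alpha2-6\alpha^2\ell^{-3}\Big)\|\psi'(V)\|^2\le\Psi(V)-\frac\alpha4\|\psi'(V)\|^2.$$

Finally, $\|\psi'(V)\|^2\ge2\Psi(V)$ by Lemma 2(a). □

Let $g=\|V\|^2/n=X\bullet S/(n\mu)$. Orthogonality of $D_X$ and $D_S$, together with $tk(t)\ge1$, gives

$$g_+=g-\frac\alpha nV\bullet\psi'(V)\ge(1-\alpha)g+\alpha.\tag{10}$$

This explains why the step size has to be changed. For $\tau=n/4$, the default step size of [6] is always $O(n^{-3/4})$. By (10), halving the duality gap then takes $\Omega(n^{3/4})$ iterations on every problem.

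**Lemma 6** *Algorithm 1 terminates, with $X\bullet S\le11\epsilon$. At all times*

$$\|V-E\|^2\le20n\theta^2,\qquad1\le g\le1+19\theta\le11.$$

*The sum of all step sizes is at most $10L/\theta$.*

*Proof* Lemmas 4 and 5 give $\Psi(V)\le10\tau$ at all times, and the first inequality follows from Lemma 2(a). Hence $g\le(1+\sqrt{20}\,\theta)^2\le1+19\theta$. Initially $g=1$, and the bound $g\ge1$ is preserved by barrier updates and by (10).

The quantity $\gamma\le\|\psi'(V)\|$ is bounded on the level set $\Psi\le10\tau$. So $\alpha$ is bounded away from zero, and every inner loop is finite. At termination $X\bullet S=n\mu g\le11\epsilon$.

Before the last step of an inner loop we still have $\Psi(V)>\tau$. By Lemma 5, the step sizes in that loop sum to at most $2\log10+c\le5$. There are at most $1+L/\theta\le2L/\theta$ outer iterations. □

### 3.2 An auxiliary barrier parameter

A barrier update multiplies all eigenvalues of $V$ by the same factor, and this common motion is the source of $n$ in the usual analysis. We follow it with a scalar $v$, which is used only in the proofs.

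Initially $v=1$. At a barrier update, $v$ is divided by $\sqrt{1-\theta}$. At an inner iteration,

$$v_+=\rho v,\qquad\text{where }\ \rho=\sqrt{1-\alpha\eta},\quad\eta=\frac{\psi'(v)}v.$$

**Lemma 7** *At all times $1\le v\le11$ and $0\le\eta<1$.*

*Proof* We prove by induction that $1\le v^2\le11g$. This implies both claims, since $g\le11$ and $\eta=1-k(v)/v$. A barrier update multiplies $v^2$ and $g$ by the same factor, which exceeds one. At an inner iteration,

$$v_+^2=(1-\alpha)v^2+\alpha vk(v),\qquad1\le vk(v)\le v\le11.$$

By (10), $1\le v_+^2\le11((1-\alpha)g+\alpha)\le11g_+$. □

Define

$$\hat\mu=\mu v^2,\qquad W=\frac Vv,\qquad\sigma=\|\psi'(W)\|,\qquad R=\frac{\psi'(V)}v-\eta W.$$

Thus $W$ is the scaled matrix of $(X,S)$ for the parameter $\hat\mu$. A barrier update changes neither $\hat\mu$ nor $W$, and an inner iteration gives $\hat\mu_+=\rho^2\hat\mu$. By Lemma 2(a), (d) and Lemma 7,

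$$\|W-E\|\le\sigma,\qquad\|W-W^{-1}\|\le2\sigma,\qquad\|R\|\le3\sigma,\qquad\psi'(W)\bullet R\ge\frac{\sigma^2}{4000}.\tag{11}$$

Now fix a subspace $\mathcal U\subseteq\mathbf R^n$ for the whole run. It is arbitrary until Section 4. At each iterate, let $\Pi_1$ be the orthogonal projector onto $D\mathcal U$. Then $\Pi_2=E-\Pi_1$ projects onto $D^{-1}\mathcal U^\perp$. Put

$$\widetilde W=\Pi_1W\Pi_1+\Pi_2W\Pi_2,\qquad W_{\rm off}=W-\widetilde W,$$

$$M_j=\tfrac12(\Pi_jW+W\Pi_j)=\Pi_jW\Pi_j+\tfrac12W_{\rm off}\qquad(j=1,2).$$

The matrix $W_{\rm off}$ is the off-diagonal part of $W-E$. The matrix $\widetilde W$ is the average of $W$ and its conjugate by the orthogonal matrix $\Pi_1-\Pi_2$. Since $(t-t^{-1})^2$ is convex, (11) gives

$$\|W_{\rm off}\|\le\sigma,\qquad\|\widetilde W-\widetilde W^{-1}\|\le2\sigma.\tag{12}$$

We compare the search direction with one that shrinks $X$ on $\mathcal U$ and $S$ on $\mathcal U^\perp$. The deviations $F_X$ and $F_S$ are defined by

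$$\frac{D_X}v=-\eta M_1+F_X,\qquad\frac{D_S}v=-\eta M_2+F_S,\qquad\phi^2=\|F_X\|^2+\|F_S\|^2.\tag{13}$$

Since $M_1+M_2=W$, we have $F_X+F_S=-R$. Since $\|M_j\|_2\le\|W\|_2\le1+\sigma$, we also have

$$\gamma\le11(1+\sigma+\phi).\tag{14}$$

The terms $\eta M_j$ can have Frobenius norm of order $\sqrt n$. The next lemma shows that this norm does not enter the change in $\Psi(W)$.

**Lemma 8** *There is an absolute constant $c_1$ such that every inner iteration satisfies*

$$\Psi(W_+)-\Psi(W)\le-\frac{\alpha\sigma^2}{8000}+c_1c\,\alpha(\sigma^2+\phi^2).$$

*Proof* Let $T_1=\rho^{-1}\Pi_1+\Pi_2$ and $T_2=\Pi_1+\rho^{-1}\Pi_2$, and put

$$W_X=T_1\Big(W+\frac\alpha vD_X\Big)T_1,\qquad W_S=T_2\Big(W+\frac\alpha vD_S\Big)T_2.$$

Because $T_1T_2=\rho^{-1}E$, the product $W_XW_S$ is similar to $X_+S_+/\hat\mu_+$, and hence to $W_+^2$. Because $T_j^2\succeq E$, Lemmas 5 and 7 give

$$W,\ W_X,\ W_S\succeq\frac\ell{22}E.\tag{15}$$

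Substituting (13) and $\alpha\eta=1-\rho^2$, we find

$$W_X=W+\frac{(1-\rho)^2}{2\rho}W_{\rm off}+\alpha T_1F_XT_1,\qquad W_S=W+\frac{(1-\rho)^2}{2\rho}W_{\rm off}+\alpha T_2F_ST_2.\tag{16}$$

Now $1-\rho\le\alpha$ and $\rho^{-2}-1\le2\alpha$. Hence $W_X-W-\alpha F_X$ and $W_S-W-\alpha F_S$ both have norm at most $2\alpha^2(\sigma+\phi)$. Applying (7) and (8), we obtain

$$\Psi(W_+)-\Psi(W)\le-\frac\alpha2\psi'(W)\bullet R+O\big(\alpha^2\ell^{-3}(\sigma^2+\phi^2)\big).$$

The claim follows from (11) and $\alpha\ell^{-3}\le12c$. □

### 3.3 A determinant potential

Let the columns of $U_1$ and $U_2$ be orthonormal bases of $\mathcal U$ and $\mathcal U^\perp$. Define

$$Y=U_1^TXU_1\oplus U_2^TSU_2,\qquad\Lambda=\log\det\frac Y{\hat\mu}-\frac{X\bullet S}{\hat\mu}.$$

The matrix $Y$ has order $n$, and one of its blocks may be empty. Barrier updates do not change $\Lambda$. The derivative of $\Lambda$ along a step will turn out to be

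$$p=\widetilde W^{-1}\bullet F+W\bullet R,\qquad\text{where }F=\Pi_1F_X\Pi_1+\Pi_2F_S\Pi_2.$$

Note that $\|F\|\le\phi$. The main point of the analysis is that $p$ controls the square of $\phi$.

**Lemma 9** *At every inner iteration, $\phi^2\le40\theta p+O(\sigma^2)$.*

*Proof* Inserting (13) into $D_X\bullet D_S=0$ gives

$$F_X\bullet F_S-\eta(M_2\bullet F_X+M_1\bullet F_S)+\eta^2M_1\bullet M_2=0.$$

Using $F_X+F_S=-R$, we compute

$$2F_X\bullet F_S=\|R\|^2-\phi^2,\qquad M_1\bullet M_2=\tfrac14\|W_{\rm off}\|^2,$$

$$M_2\bullet F_X+M_1\bullet F_S=-W\bullet R-\widetilde W\bullet F+\tfrac12W_{\rm off}\bullet R.$$

Consequently,

$$\phi^2=2\eta p+2\eta(\widetilde W-\widetilde W^{-1})\bullet F+\|R\|^2-\eta W_{\rm off}\bullet R+\frac{\eta^2}2\|W_{\rm off}\|^2.$$

By (11) and (12), the right-hand side is at most $2\eta p+4\sigma\phi+\frac{25}2\sigma^2$. Since $4\sigma\phi\le8\sigma^2+\frac12\phi^2$, we get

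$$\phi^2\le4\eta p+41\sigma^2.\tag{17}$$

It remains to replace $\eta$ by a fixed multiple of $\theta$. We have $\eta\le2(v-1)$ and $(v-1)E=(V-E)-v(W-E)$. So Lemma 6 gives

$$\eta\sqrt n\le9\theta\sqrt n+22\sigma.\tag{18}$$

An inner iteration is performed only when $\Psi(V)>n\theta^2$. Therefore

$$\theta\sqrt{2n}\le\|\psi'(V)\|=v\|\eta W+R\|\le11\eta\sqrt n+44\sigma.\tag{19}$$

*Case 1* Suppose that $110\sigma\le\theta\sqrt n$. Then (18) and (19) give $\theta/11\le\eta\le10\theta$. By (17),

$$40\theta p\ge\frac{10\theta}\eta(\phi^2-41\sigma^2)\ge\phi^2-4510\sigma^2.$$

*Case 2* Suppose that $\theta\sqrt n<110\sigma$. Then (18) gives $\eta\sqrt n=O(\sigma)$. It follows that $\eta\|M_j\|\le\eta\|W\|=O(\sigma)$. By (19), also $\|D_X\|,\|D_S\|\le\|\psi'(V)\|=O(\sigma)$. Thus $\phi=O(\sigma)$.

Since $\|\widetilde W^{-1}\|\le\sqrt n+3\sigma$, we get $|p|=O((\sqrt n+\sigma)\sigma)$, and so $\theta|p|=O(\sigma^2)$. The claim holds in this case as well. □

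**Lemma 10** *There is an absolute constant $c_2$ such that every inner iteration satisfies*

$$40\theta(\Lambda_+-\Lambda)\ge\alpha\big(\phi^2-c_2\sigma^2-c_2c\,\phi^2\big).$$

*Proof* Put $\hat\alpha=\alpha/\rho^2\in[\alpha,2\alpha]$. We have

$$X_+=\sqrt{\hat\mu}\,D\Big(W+\frac\alpha vD_X\Big)D,\qquad S_+=\sqrt{\hat\mu}\,D^{-1}\Big(W+\frac\alpha vD_S\Big)D^{-1}.$$

The columns of $DU_1$ and $D^{-1}U_2$ are bases of the ranges of $\Pi_1$ and $\Pi_2$. Hence (13) gives

$$\frac{\det Y_+}{\det Y}=\frac{\det(\rho^2\widetilde W+\alpha F)}{\det\widetilde W}.$$

Orthogonality gives $X_+\bullet S_+/\hat\mu=\rho^2\|W\|^2-\alpha W\bullet R$. Since $\hat\mu_+=\rho^2\hat\mu$, these two identities yield

$$\Lambda_+-\Lambda=\log\det(\widetilde W+\hat\alpha F)-\log\det\widetilde W+\hat\alpha\,W\bullet R.$$

By (16), $\widetilde W+\hat\alpha F=\Pi_1W_X\Pi_1+\Pi_2W_S\Pi_2$. By (15), this matrix and $\widetilde W$ are both at least $\frac\ell{22}E$. Now (9) and $\alpha\ell^{-2}\le12c$ give

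$$\Lambda_+-\Lambda\ge\hat\alpha p-O(c\,\alpha\phi^2).$$

We multiply by $40\theta$ and apply Lemma 9. □

**Theorem 11** *Let $c_3=8000(c_2+1)$, and fix $c=\min\{\frac1{288},\frac1{2(c_1c_3+c_2)}\}$. Then the function*

$$\Gamma=c_3\Psi(W)-40\theta\Lambda$$

*is unchanged by barrier updates, and every inner iteration satisfies*

$$\Gamma_+\le\Gamma-\frac\alpha2(\sigma^2+\phi^2).$$

*Proof* Barrier updates change neither $W$ nor $\Lambda$. For an inner iteration, Lemmas 8 and 10 give

$$\Gamma_+-\Gamma\le-\alpha\big(1-(c_1c_3+c_2)c\big)(\sigma^2+\phi^2).\qquad\square$$

## 4 Iteration bound

From now on $c$ has the value fixed in Theorem 11, so it is an absolute constant.

### 4.1 Upper bound for the total number of inner iterations

We choose $\mathcal U$ to be the range of $S^*$. This is allowed because the algorithm makes no use of $\mathcal U$. Let $Y^0$ and $\Lambda^0$ denote the initial values of $Y$ and $\Lambda$.

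**Lemma 12** *At termination, $\Lambda-\Lambda^0\le2Ld_\epsilon+O(1)$.*

*Proof* Put $Z^*=U_1^TS^*U_1\oplus U_2^TX^*U_2$. The range of $X^*$ lies in $\mathcal U^\perp$. Hence the eigenvalues of $Z^*Y^0$ are $\xi_1,\dots,\xi_n$, and (1) gives

$$Z^*\bullet Y=S^*\bullet X+X^*\bullet S=X\bullet S.$$

Let $Z=(1-s)Z^*+s(Y^0)^{-1}$, with $s$ as in (5). Then $-\log\det(ZY^0)=2Ld_\epsilon$. The eigenvalues of $ZY$ are positive, so

$$\log\det\frac{ZY}{\hat\mu}\le\frac{Z\bullet Y}{\hat\mu}-n.$$

Since $\Lambda^0=\log\det Y^0-n$, we obtain

$$\Lambda-\Lambda^0\le-\log\det(ZY^0)+\frac{Z\bullet Y-X\bullet S}{\hat\mu}\le2Ld_\epsilon+\frac s{\hat\mu}(Y^0)^{-1}\bullet Y.$$

It remains to bound the last term. Because $\Psi(V^0)\le1$, the number $\lambda_0=\lambda_{\min}(X^0S^0)$ is at least a positive absolute constant. We have

$$U_1(U_1^TX^0U_1)^{-1}U_1^T\preceq(X^0)^{-1}\preceq\lambda_0^{-1}S^0,$$

and the same holds for $U_2$ with $X^0$ and $S^0$ interchanged. By (1) and Lemma 6,

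$$(Y^0)^{-1}\bullet Y\le\frac{S^0\bullet X+X^0\bullet S}{\lambda_0}=\frac{n+X\bullet S}{\lambda_0}=O(n).$$

Finally, $\hat\mu\ge\mu\ge\epsilon/(2n)$, so $sn/\hat\mu\le2\epsilon\le2$. □

**Theorem 13** *There is an absolute constant $c_4$ such that, for every strictly feasible pair (P), (D) and every input satisfying (4),*

$$N\le c_4\,\frac L\theta\,(1+\theta^2d_\epsilon)^{3/4}.$$

*Proof* All sums below run over the inner iterations. We have $\Psi(W)\le1$ initially and $\Psi(W)\ge0$ at termination. Theorem 11 and Lemma 12 therefore give

$$\sum\alpha(\sigma^2+\phi^2)\le2c_3+80\theta(\Lambda-\Lambda^0)=O(1+\theta Ld_\epsilon).$$

By (14) and Lemma 6,

$$\sum\alpha(1+\gamma)^2=O\Big(\frac L\theta(1+\theta^2d_\epsilon)\Big).$$

The definition (3) and Hölder's inequality give

$$cN=\sum\alpha(1+\gamma)^{3/2}\le\Big(\sum\alpha\Big)^{1/4}\Big(\sum\alpha(1+\gamma)^2\Big)^{3/4}.$$

Since $\sum\alpha\le10L/\theta$, the theorem follows. □

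### 4.2 Large-update methods

Taking $\theta=\frac12$ and using (6), we get the following bounds.

**Corollary 14** *Under (4), Algorithm 1 with $\theta=\frac12$ and $\tau=\frac n4$ satisfies*

$$N=O\big((1+d_\epsilon)^{3/4}L\big),\qquad\text{and hence}\qquad N=O\big((1+d)^{3/4}L+\kappa^{3/4}L^{1/4}\big).$$

Since $d_\epsilon\le n$, the bound $O(n^{3/4}L)$ of [6] is retained. On every strictly complementary problem, including every LO problem, $\limsup_{\epsilon\to0}N/L$ is at most an absolute constant.

### 4.3 Smaller updates

For $\theta=1/\sqrt n$, Theorem 13 gives the usual bound $O(\sqrt nL)$. A better choice has order $1/\sqrt{1+d_\epsilon}$, and restarting finds it without knowledge of $d_\epsilon$.

For $j=1,2,\dots$, run Algorithm 1 from $(X^0,y^0,S^0)$ with

$$\theta_j=\max\{2^{-j},n^{-1/2}\},\qquad\tau_j=n\theta_j^2.$$

Abandon run $j$ if it has not terminated within $2c_4L/\theta_j$ inner iterations.

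**Corollary 15** *Suppose that the strictly feasible starting point and $\epsilon$ satisfy (4). Then the restarted method finds a feasible pair with $X\bullet S\le11\epsilon$ in a total of*

$$O\big(\sqrt{1+d_\epsilon}\,L\big)$$

*inner iterations. This number is $O(\sqrt nL)$, and it is also $O(\sqrt{1+d}\,L+\sqrt{\kappa L})$.*

*Proof* Let $j\ge1$ be the least integer with $4^j\ge d_\epsilon$. Since $d_\epsilon\le n$, we have $\theta_j^2d_\epsilon\le1$. By Theorem 13, run $j$ terminates within its limit. The runs up to this one use at most

$$2c_4L\sum_{i=1}^j2^i\le8c_4L\max\{1,\sqrt{d_\epsilon}\}$$

inner iterations. The last assertions follow from (6). □

For example, suppose that all but $r$ of the $\xi_i$ exceed a fixed positive constant. Then (5) gives $d_\epsilon\le r+O(n/L)$, however small the remaining $\xi_i$ are. The bound becomes $O(\sqrt{1+r}\,L+\sqrt{nL})$.

### 4.4 Sharpness

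**Theorem 16** *Let $n\ge4$ and $1\le d\le n-2$. There is an SDO problem of order $n$ and defect $d$, with a starting point satisfying $X^0S^0=E$, on which Algorithm 1 needs*

$$N=\Theta\Big(\frac L\theta(1+\theta^2d)^{3/4}\Big)$$

*inner iterations for all $\theta,\tau$ as in (4) and all $0<\epsilon\le n^{-7}$. The implied constants are absolute.*

*Proof* Put $a=\sqrt{d/2}$ and consider the matrices

$$X=\begin{pmatrix}1&ax\\ax&z\end{pmatrix}\oplus xE_d\oplus E_{n-d-2},\qquad S=\begin{pmatrix}z&-ax\\-ax&1\end{pmatrix}\oplus xE_d\oplus z'E_{n-d-2}.\tag{20}$$

Let (P) minimize $z$ over the positive semidefinite matrices $X$ of this form. The dual constraints are $S_{22}=1$ and $2aS_{12}+\sum_{i=3}^{d+2}S_{ii}=0$, and the matrices $S$ in (20) satisfy them. We start from $x=z'=1$ and $z=1+a^2$, so that $X^0S^0=E$.

The only primal solution has $x=z=0$ and rank $n-d-1$. Complementarity and the dual constraints force $S^*=e_2e_2^T$, so the defect is $d$. Every nonzero $\xi_i$ equals $1$ or $1+a^2$. Hence $d_\epsilon\le d$, and the upper bound follows from Theorem 13.

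We next determine the search direction at a pair of the form (20). Let $B$ be the first block of $X$, and put $\omega=\det B$ and $t=x/\sqrt\mu$. The first block of $S$ is the adjugate of $B$. The first block of $D^2$ is $B/\sqrt\omega$, which has determinant one, and the second block is $E_d$. All blocks of $V$ are scalar, and the second equals $tE_d$.

Consider a direction obtained by varying $x$, $z$ and $z'$. The first block of $D_S$ is then the adjugate of that of $D_X$, so their sum is a scalar matrix. We can therefore solve (2) block by block: the second block gives $\Delta x=-\frac12\sqrt\mu\,\psi'(t)$, the first determines $\Delta z$, and the third, if present, determines $\Delta z'$. By uniqueness this is the search direction, and all iterates have the form (20).

The first block of $D_X$ has determinant $-a^2(\Delta x)^2/\mu$. Consequently,

$$t_+=t-\frac\alpha2\psi'(t),\qquad\gamma\ge\sqrt{d/8}\;|\psi'(t)|.\tag{21}$$

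By Lemma 2(b), $t\ge1$ throughout the run, and inner iterations do not increase $t$.

Each barrier update increases $\log t$ by $\zeta=-\frac12\log(1-\theta)\ge\theta/2$. If there are $J$ updates, then $J\zeta\ge L/2$. At termination $t\le1+\sqrt{2\tau}\le n$, so the inner iterations decrease $\log t$ by at least $J\zeta-\log n$ in total. The steps that start with $\log t\le\zeta/2$ contribute at most $\zeta/2$ per outer iteration. Since $L\ge8\log n$, the other steps contribute at least

$$\frac{J\zeta}2-\log n\ge\frac L8.$$

In each of these other steps, $\psi'(t)\ge t-1\ge\theta/4$. By (3) and (21), such a step decreases $\log t$ by at most

$$\frac\alpha2\psi'(t)\le\frac c2\Big(\frac8d\Big)^{3/4}\psi'(t)^{-1/2}\le c\Big(\frac8d\Big)^{3/4}\theta^{-1/2}.$$

Thus $N=\Omega(\theta^{1/2}d^{3/4}L)$.

Finally, by (10) and Lemma 6, an inner iteration decreases $\log(X\bullet S)$ by at most $\alpha(g-1)\le19c\theta$. The total decrease is at least $L-\log11\ge L/2$, so $N=\Omega(L/\theta)$. The two lower bounds together prove the theorem. □

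With $d=n-2$ and $\theta=\frac12$, we obtain a fixed SDO problem on which $N/L$ has order $n^{3/4}$ for all small $\epsilon$. By Corollary 14, the same algorithm has $\limsup_{\epsilon\to0}N/L=O(1)$ on every LO problem.

## 5 Conclusion

When the step size of the cotangent kernel method is computed from spectral norms, the coefficient of $\log\frac n\epsilon$ is governed by the number $d_\epsilon\le n$, which tends to the complementarity defect. From a strictly feasible point close to the central path, we obtained $O((1+d_\epsilon)^{3/4}\log\frac n\epsilon)$ iterations with large updates and $O(\sqrt{1+d_\epsilon}\log\frac n\epsilon)$ iterations with restarts.

The worst case over all problems of order $n$ is unchanged, since $d_\epsilon$ can have order $n$. Theorem 16 concerns the step size (3) only. The constant $c$ supplied by our proof is far too small for computation, and it remains open whether a practical line search admits the same bounds.

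## References

1. Bai, Y.Q., El Ghami, M., Roos, C.: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. SIAM J. Optim. **15**(1), 101–128 (2004)
2. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
3. El Ghami, M., Guennoun, Z.A., Bouali, S., Steihaug, T.: Interior-point methods for linear optimization based on a kernel function with a trigonometric barrier term. J. Comput. Appl. Math. **236**, 3613–3623 (2012)
4. Freund, R.M., Ordóñez, F., Toh, K.-C.: Behavioral measures and their correlation with IPM iteration counts on semi-definite programming problems. Math. Program. **109**, 445–475 (2007)
5. Kakihara, S., Ohara, A., Tsuchiya, T.: Curvature integrals and iteration complexities in SDP and symmetric cone programs. Comput. Optim. Appl. **57**, 623–665 (2014)
6. Kheirfam, B.: Primal-dual interior-point algorithm for semidefinite optimization based on a new kernel function with trigonometric barrier term. Numer. Algor. **61**, 659–680 (2012)
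7. Luo, Z.-Q., Sturm, J.F., Zhang, S.: Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. SIAM J. Optim. **8**, 59–81 (1998)
8. Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T.: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080 (2026)
9. Monteiro, R.D.C., Wright, S.J.: Local convergence of interior-point algorithms for degenerate monotone LCP. Comput. Optim. Appl. **3**, 131–155 (1994)
10. Nesterov, Y., Nemirovski, A.: Primal central paths and Riemannian distances for convex sets. Found. Comput. Math. **8**, 533–560 (2008)
11. Nesterov, Y.E., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res. **22**(1), 1–42 (1997)
12. Peng, J., Roos, C., Terlaky, T.: Self-regular functions and new search directions for linear and semidefinite optimization. Math. Program. **93**(1), 129–171 (2002)
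13. Roos, C., Terlaky, T., Vial, J.-Ph.: Theory and Algorithms for Linear Optimization. An Interior-Point Approach. Wiley, Chichester (1997)
14. Song, Z., Zhang, R.: A matrix Lee-Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)
15. Sonnevend, G., Stoer, J., Zhao, G.: On the complexity of following the central path of linear programs by linear extrapolation II. Math. Program. **52**, 527–553 (1991)
16. Tsuchiya, T.: Global convergence of the affine scaling methods for degenerate linear programming problems. Math. Program. **52**, 377–404 (1991)
17. Wei, H., Wolkowicz, H.: Generating and measuring instances of hard semidefinite programs. Math. Program. **125**, 31–45 (2010)
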